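# Graph obstructions to generic collinearity in projection-based consensus on the unit sphere

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the discrete-time consensus algorithm in which each agent normalizes a conical combination of neighboring unit vectors in $\mathbb R^d$. The graph is connected and symmetric, the weight matrix is strictly diagonally dominant, and the two weights of an edge vary independently. Thunberg and Sidorenko showed that if $d=2$ or the graph is complete, then for almost all weights every fixed point is a consensus or antipodal configuration. We study how far this conclusion extends. The first result is an exact answer for $d=3$. For a graph without leaves, the conclusion fails if and only if one of two explicit cut structures is present. It therefore holds for graphs with a Hamiltonian path, for 3-connected planar graphs, and for graphs of toughness above $1/2$, and this threshold is sharp. No fixed node connectivity is sufficient, and deciding whether the conclusion holds is coNP-complete. The second result concerns every $d\ge3$: toughness $d^2/2$ is sufficient, whereas the conclusion fails for a graph of toughness $(d-2)/2$.

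## 1 Introduction

Agents that must agree on a heading or an orientation evolve on a nonlinear space, and their consensus algorithms can come to rest without agreement [4, 11]. On the unit sphere, the existence of such equilibria depends on the dimension, the graph and the weights.

This paper concerns the algorithm of Thunberg and Sidorenko [1], in which a conical combination of neighboring states is projected onto the sphere in $\mathbb R^d$. Every collinear configuration, meaning one whose states are equal up to sign, is a fixed point. We ask for which graphs there are, for almost all weights, no others.

For symmetric weights and $d\ge3$, all non-consensus equilibria are unstable on every connected graph. This is shown in [3] for the gradient flow and in [1] for the discrete algorithm. Theorem 2 of [1] instead lets all weights vary independently and addresses existence. It states that non-collinear fixed points occur only for a measure zero set of weights if either $d=2$ and the graph is strongly connected, or the graph is complete.

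Some restriction on the graph is needed when $d\ge3$. Sidorenko and Thunberg [2, Theorem 2] showed that $d$ triangles sharing one node have a fixed point of rank $d$ for an open set of weights. In their construction each triangle lies on a great circle through the shared state, and it can be turned about that state. Our constructions build on this idea. Their graphs have a cut node, which leaves open whether high connectivity restores the conclusion, and what happens for the graphs between these examples and the complete graph.

We show that the relevant obstructions are cuts that leave many components, as measured by Chvátal's toughness [5]. For connected symmetric graphs with independent weights, the contributions are the following.

i) For $d=3$ we characterize exactly the graphs for which the conclusion of [1, Theorem 2] holds. The characterization gives the sharp toughness threshold $1/2$ and counterexamples of arbitrarily high connectivity. It also shows that recognizing these graphs is coNP-complete.

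ii) For every $d\ge3$ we prove that toughness at least $d^2/2$ is sufficient, and we construct a counterexample of toughness $(d-2)/2$. Thus some finite toughness suffices in each dimension, but none suffices in all dimensions.

Section 2 fixes notation, and Section 3 describes the algorithm. Section 4 develops two tools for the fixed-point equations. Sections 5 and 6 contain contributions i) and ii), and Section 7 concludes. The longer proofs are in the appendix.

## 2 Preliminaries

Throughout, $\mathcal G=(\mathcal V,\mathcal E)$ is a connected symmetric graph on $n$ nodes without loops. The set $\mathcal E$ consists of the ordered pairs of adjacent nodes, $M=|\mathcal E|$, and $\mathcal N_i$ is the set of neighbors of $i$. We write $\omega(\mathcal G-S)$ for the number of components left when the nodes in $S$ are deleted. The *toughness* of $\mathcal G$ is

$$t(\mathcal G)=\min\left\{\frac{|S|}{\omega(\mathcal G-S)}:\ \omega(\mathcal G-S)\ge2\right\},$$

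with $t=\infty$ for complete graphs. A non-complete graph has node connectivity at least $2t(\mathcal G)$.

The unit sphere in $\mathbb R^d$ is $\mathbb S^{d-1}$, and $P_y=I_d-yy^T$ for $y\in\mathbb S^{d-1}$. The *rank* of a configuration $x=(x_1,\dots,x_n)\in(\mathbb S^{d-1})^n$ is the dimension of its span.

We use the following standard facts about semialgebraic sets [9]. A semialgebraic subset of $\mathbb R^M$ either has an interior point or has dimension below $M$ and measure zero. If every fiber of a surjective semialgebraic map has dimension at most $k$ (at least $k$), then the dimension of the domain is at most (at least) that of the image plus $k$.

## 3 Consensus algorithm

Let $a_{ij}>0$ for $(i,j)\in\mathcal E$, let all other off-diagonal weights be zero, and let $a_{ii}>\sum_{j\ne i}a_{ij}$. We do not require $a_{ij}=a_{ji}$. The algorithm is

$$x_i(k+1)=\frac{\sum_{j}a_{ij}x_j(k)}{\|\sum_{j}a_{ij}x_j(k)\|_2}.\tag{1}$$

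### 3.1 Fixed points

Diagonal dominance gives $x_i^T\sum_ja_{ij}x_j>0$. Hence $x$ is a fixed point of (1) if and only if

$$\Phi_i(a,x):=P_{x_i}\sum_{j\in\mathcal N_i}a_{ij}x_j=0\qquad\text{for all }i.\tag{2}$$

The diagonal weights do not appear in (2). We therefore regard the weights as a vector $a\in(0,\infty)^{\mathcal E}$. This affects neither statements about measure zero nor the existence of open sets of weights.

### 3.2 Generic collinearity

We call $\mathcal G$ *$d$-collinear* if, for almost all $a$, every solution of (2) in $(\mathbb S^{d-1})^n$ has rank one. This is the conclusion of [1, Theorem 2]. The exceptional set of weights is semialgebraic. So if $\mathcal G$ is not $d$-collinear, non-collinear fixed points exist for a nonempty open set of weights, in dimension $d$ and in all higher dimensions.

If $i$ is a leaf with neighbor $j$, then (2) at $i$ says that $x_i=\pm x_j$, and $i$ contributes nothing to $\Phi_j$. Deleting a leaf thus does not change whether a graph is $d$-collinear. Trees are always $d$-collinear, and every other graph reduces to one of minimum degree at least two.

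## 4 Properties of the fixed-point equations

### 4.1 A dimension count

A solution of rank $m$ may be regarded as a configuration in $(\mathbb S^{m-1})^n$. Partition the rank $m$ configurations in $(\mathbb S^{m-1})^n$ into finitely many semialgebraic *strata* by prescribing the rank of every subfamily of the states. Put

$$L_i=\operatorname{span}\{x_j:j\in\mathcal N_i\cup\{i\}\},\qquad r_i=\dim L_i .$$

The numbers $r_i$ are constant on a stratum $R$, and so are all relations of the form $x_j\in L_i$ or $L_i=L_j$. The *excess* of $R$ is

$$\operatorname{ex}(R)=\dim R-\sum_i(r_i-1).$$

A *class* is a maximal set of nodes whose states are equal up to sign. A node has a neighbor outside its class exactly when $r_i\ge2$.

**Proposition 1.** *If $\mathcal G$ is not $d$-collinear, there is a stratum $R$ of some rank $m$, with $3\le m\le d$, such that $\operatorname{ex}(R)\ge\binom m2$ and (2) has a solution in $R$ for a nonempty open set of weights.*

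**Proof.** Some stratum $R$ of rank $m$, $2\le m\le d$, contains solutions for an open set of weights. For fixed $x\in R$, the equation at $i$ imposes $r_i-1$ independent linear conditions on the weights in row $i$. Hence the pairs $(a,x)$ with $x\in R$ that satisfy (2) form a set of dimension at most $M+\operatorname{ex}(R)$.

The group $O(m)$ acts freely on $R$ and preserves solutions. The fibers of the projection $(a,x)\mapsto a$ therefore have dimension at least $\binom m2$. The image has dimension $M$, so $\operatorname{ex}(R)\ge\binom m2$.

If $m=2$, then $\dim R$ is at most the number of classes. By connectivity, each class contains a node with $r_i=2$. This gives $\operatorname{ex}(R)\le0$, a contradiction. ∎

### 4.2 Persistence of solutions

**Proposition 2.** *Let $\mu\mapsto x(\mu)$ be a smooth family of configurations, parametrized by a manifold. Let $U_i(\mu)\supset L_i$ be subspaces of constant dimension that depend smoothly on $\mu$. Suppose that $x(\bar\mu)$ solves (2) for some nonnegative weights $\bar a\in[0,\infty)^{\mathcal E}$, and that the derivative of $\mu\mapsto\Phi(\bar a,x(\mu))$ at $\bar\mu$ maps onto $\bigoplus_i(U_i\cap x_i^\perp)$. Then, for a nonempty open set of positive weights, (2) has a solution of rank at least that of $x(\bar\mu)$.*

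**Proof.** For all $a$ and $\mu$ we have $\Phi_i(a,x(\mu))\in U_i\cap x_i^\perp$. Express $\Phi$ in smooth frames of these spaces. The implicit function theorem gives a zero near $\bar\mu$ for every $a$ near $\bar a$. These $a$ include an open set of positive weights, and rank is lower semicontinuous. ∎

We say that $i$ *listens to* $j$ if $\bar a_{ij}>0$. We say that $i$ *follows* $j$ if it listens only to $j$, with weight one, and $x_i=x_j$. In that case the derivative of $\Phi_i$ with respect to $x_i$ is minus the identity on the tangent space.

## 5 The two-dimensional sphere

Let $S$ be a nonempty set of nodes. A *lobe at $S$* is a component of $\mathcal G-S$ with at least two nodes. A *cluster* is the union of a nonempty set $S$, whose elements are its *hubs*, and $2|S|-1$ lobes at $S$.

### 5.1 Main result

**Theorem 1.** *A connected symmetric graph $\mathcal G$ of minimum degree at least two fails to be 3-collinear if and only if at least one of the following holds.*

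*(A) Some nonempty set $S$ has at least $2|S|+1$ lobes.*

*(B) $\mathcal G$ contains three pairwise disjoint clusters.*

*In either case, (1) has a fixed point of rank three for a nonempty open set of weights.*

**Proof.** That (A) or (B) yields such an open set is proved in Appendix A.1. Here we prove the converse.

Suppose $\mathcal G$ is not 3-collinear. Proposition 1 gives a stratum $R$ of rank three with $\operatorname{ex}(R)\ge3$ that contains solutions for an open set of weights. Fix a solution $x\in R$ for weights such that no signed sum $\sum_{j\in\mathcal N_i}\pm a_{ij}$ vanishes. We use projective language, so each class is a *point* and each two-dimensional subspace is a *line*.

*Step 1: light and heavy classes.* For a class $Q$ put $b(Q)=\sum_{i\in Q}(r_i-1)$. Connectivity gives $b(Q)\ge1$. Call $Q$ *light* if $b(Q)=1$ and *heavy* otherwise.

A light class has exactly one node $i$ with neighbors outside the class, and $r_i=2$. So the class induces a connected subgraph, and we associate with it the line $L_i$. Two adjacent light classes have the same line, namely the line through their two points.

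Call the components of the subgraph induced by the light classes *arcs*. Each arc has a line, which contains the states of the arc and of all its neighbors. Since $x$ has rank three, no arc is the whole graph. Each arc therefore has neighbors outside it, and these lie in heavy classes.

Call the line of an arc *free* if it contains exactly one heavy point. For a heavy class $Q$, let $f(Q)$ be the number of free lines through its point. Let $\widehat Q$ be the union of $Q$ and the arcs whose outside neighbors all lie in $Q$. The sets $\widehat Q$ are pairwise disjoint, and $\widehat Q$ contains every arc whose line is a free line through $Q$.

*Step 2: counting parameters.* Up to signs, a configuration in $R$ is specified as follows. Each heavy point takes two parameters. Each free line then takes one, and all other lines of arcs are determined. Finally, each light point takes one parameter on its line. Hence

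$$3\le\operatorname{ex}(R)\le\sum_{Q\text{ heavy}}e(Q),\qquad e(Q):=2+f(Q)-b(Q).\tag{3}$$

*Step 3: finding lobes.* We claim that if $e(Q)\ge1$, then $\widehat Q$ contains a nonempty set $S$ and at least $2|S|-2+e(Q)$ lobes at $S$.

Let $S_Q$ be the set of nodes of $Q$ with $r_i=3$. Let $T_Q$ be the set of nodes of $Q$ with $r_i=2$ for which $L_i$ is not a free line. Let $c(Q)$ be the number of arcs whose outside neighbors all lie in $S_Q$. Any other arc in $\widehat Q$ is adjacent to a node $i\in Q$ with $r_i=2$, and its line is then $L_i$. So $f(Q)$ is at most $c(Q)$ plus the number of nodes of $Q\setminus T_Q$ with $r_i=2$. This gives

$$e(Q)\le2+c(Q)-2|S_Q|-|T_Q|.\tag{4}$$

Suppose first that $S_Q\ne\emptyset$. The $c(Q)$ arcs are components of $\mathcal G-S_Q$. None is a single node, since (2) at such a node would force a signed sum of its weights to vanish. They are thus lobes at $S_Q$, and the claim follows from (4).

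Suppose next that $S_Q=\emptyset$, so that $c(Q)=0$. If $i\in Q$ and $L_i$ is a free line, then every neighbor of $i$ outside $Q$ lies in an arc with line $L_i$, and hence in $\widehat Q$. So only nodes of $T_Q$ can have neighbors outside $\widehat Q$.

If $T_Q$ were empty, then $\widehat Q=\mathcal V$, and $Q$ would be the only heavy class. By (4) this contradicts (3). Since $e(Q)\ge1$, it follows from (4) that $T_Q=\{i\}$ and $e(Q)=1$. As $Q$ is heavy, it contains another node. Thus $\widehat Q$ contains a component of $\mathcal G-\{i\}$. That component is a lobe because the minimum degree is at least two. The claim holds with $S=\{i\}$.

*Step 4: conclusion.* If some $e(Q)\ge3$, we have (A). If three classes have $e(Q)\ge1$, we have (B). Otherwise (3) gives distinct classes with $e(Q)=2$ and $e(Q')\ge1$. Then $\widehat Q$ contains a set $S$ with $2|S|$ lobes. A lobe contained in $\widehat{Q'}$ is a connected set of at least two nodes outside $\widehat Q$, so it lies in a further lobe at $S$. This gives (A). ∎

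### 5.2 Consequences

**Corollary 1.** *Let $\mathcal G$ be a connected symmetric graph.*

*i) If $t(\mathcal G)>1/2$, then $\mathcal G$ is 3-collinear. Some graph with toughness exactly $1/2$ is not.*

*ii) If $\mathcal G$ has a Hamiltonian path, or is 3-connected and planar, then it is 3-collinear.*

*iii) For every $s\ge1$, some $s$-connected graph on $5s+2$ nodes is not 3-collinear.*

*iv) Among the graphs on at most seven nodes, only the graph of three triangles sharing a node fails to be 3-collinear.*

**Proof.** Under either (A) or (B), some set $S$ satisfies $\omega(\mathcal G-S)\ge2|S|$. Under (B) this holds for the hubs of each cluster, because the other clusters supply an additional component.

i) If $t(\mathcal G)>1/2$ and $n\ge3$, there is no cut node and hence no leaf, so Theorem 1 applies. A triangle with a further triangle attached at each of its nodes satisfies (B) and has toughness $1/2$.

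ii) Deleting leaves preserves the existence of a Hamiltonian path. Such a path gives $\omega(\mathcal G-S)\le|S|+1$, which excludes (A). Under (B), each cluster would have a single hub, and each of the three disjoint lobes would contain an end of the path. This is impossible.

For a 3-connected planar graph, contract the $c\ge2$ components of $\mathcal G-S$ and delete the edges inside $S$. The edge bound for bipartite planar graphs gives $3c\le2(c+|S|)-4$. Hence $c<2|S|$, and i) applies.

iii) Join every node of a clique on $s$ nodes to every node of $2s+1$ disjoint edges. This graph is $s$-connected and satisfies (A).

iv) After leaves are deleted, (B) needs at least nine nodes and (A) needs at least $5|S|+2$. With seven nodes there are one hub and three lobes of size two. The degree condition makes the hub adjacent to all six other nodes. ∎

The next result limits every possible extension of [1, Theorem 2]. Unless P = NP, no condition that can be checked in polynomial time is both necessary and sufficient on $\mathbb S^2$.

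**Theorem 2.** *Deciding whether a connected symmetric graph is 3-collinear is coNP-complete.*

**Proof.** After leaves are deleted, the sets in (A) or (B) certify failure. For hardness we reduce from the independent set problem [10], in the manner of the hardness proof for toughness in [7].

Given a graph $H$ with independence number $\alpha(H)$, it is NP-hard to decide whether $\alpha(H)\ge k$. By adding isolated nodes and increasing $k$ accordingly, we may assume $k=2s+1$ with $s\ge1$. Attach two triangles at each node of $H$, using four new nodes for each. Then add a set $U$ of $s$ nodes, each adjacent to all other nodes. Call the result $\mathcal G$.

Every set that disconnects $\mathcal G$ contains $U$, so (B) is impossible. Let $S\supset U$, and let $K$ be the set of nodes of $H$ in $S$. At most $\alpha(H)$ lobes at $S$ contain a node of $H$. There are at most $2|K|\le2(|S|-s)$ other lobes. Hence (A) implies $\alpha(H)\ge2s+1$.

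Conversely, let $J$ be an independent set of size $2s+1$. Let $S$ consist of $U$ and the nodes of $H$ outside $J$. Then $S$ has $2(|S|-s)+2s+1=2|S|+1$ lobes. ∎

## 6 General dimension

Corollary 1 shows that connectivity does not control the fixed points, but that toughness does on $\mathbb S^2$. The same is true in every dimension, with a threshold that must grow with $d$.

**Theorem 3.** *Let $d\ge3$.*

*i) Every connected symmetric graph with toughness at least $d^2/2$ is $d$-collinear.*

*ii) There is a connected symmetric graph with toughness $(d-2)/2$ for which (1) has a fixed point of rank $d$ for a nonempty open set of weights. For $d\ge4$ this graph is Hamiltonian.*

**Proof.** See Appendices A.2 and A.3. ∎

In particular, the Hamiltonian path criterion of Corollary 1 cannot be extended beyond $d=3$.

## 7 Conclusions

For symmetric graphs with independently chosen weights, the measure zero theorem of [1] holds on $\mathbb S^2$ exactly when the graph, with its leaves repeatedly deleted, has neither of the structures (A) and (B). The largest toughness of a counterexample is $1/2$ for $d=3$. For general $d\ge3$, the supremum of the toughness of counterexamples lies between $(d-2)/2$ and $d^2/2$, and we have not determined its order of growth. A characterization for non-symmetric graphs also remains open. Our results concern the existence of fixed points and make no claim about their stability.

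## A Proofs

### A.1 Proof of sufficiency in Theorem 1

We first show that every lobe can be bent along a great circle.

**Lemma 1.** *Let $\mathcal G$ have minimum degree at least two, let $C$ be a lobe at $S$, and put $\theta_j=0$ for $j\in S$. There are nonnegative weights in the rows of $C$, and angles $\bar\theta_i\notin\pi\mathbb Z$ for $i\in C$, that solve*

$$\sum_{j\in\mathcal N_i}\bar a_{ij}\sin(\theta_j-\theta_i)=0,\qquad i\in C,\tag{5}$$

*with nonsingular Jacobian with respect to $(\theta_i)_{i\in C}$.*

**Proof.** Start a walk with $v_0\in S$ and $v_1,v_2\in C$. Continue without backtracking until the walk enters $S$ or repeats a node. This gives distinct nodes $v_1,\dots,v_k\in C$ with $k\ge2$. Either $v_{k+1}\in S$, in which case put $l=0$, or $v_{k+1}=v_l$ with $1\le l\le k-2$.

Choose $\delta_0,\dots,\delta_k\in(0,\pi)$ with $\delta_l+\dots+\delta_k=2\pi$. This is possible since the sum has at least three terms. Put $\bar\theta_{v_j}=\delta_0+\dots+\delta_{j-1}$ for $1\le j\le k$. For a generic choice, no $\delta_j$ equals $\pi/2$, no $\bar\theta_{v_j}$ lies in $\pi\mathbb Z$, and $\sum_{j\ge l}\tan\delta_j\ne0$.

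For $1\le j\le k$, let $v_j$ listen to $v_{j+1}$ with weight $1/\sin\delta_j$ and to $v_{j-1}$ with weight $1/\sin\delta_{j-1}$. Then (5) holds at these nodes.

Take a vector in the kernel of the Jacobian, and let $\eta_j$ be the resulting variation of $\theta_{v_{j+1}}-\theta_{v_j}$. The linearized equations say that $\eta_j\cot\delta_j$ does not depend on $j$. Also $\sum_{j\ge l}\eta_j=0$. Hence all $\eta_j$ vanish, and so do the variations of the $\theta_{v_j}$.

Let the other nodes of $C$ follow their parents in a spanning forest of $C$ rooted at $v_1,\dots,v_k$. This adds an invertible triangular block to the Jacobian. ∎

The first part of the next lemma is a special case of a theorem of Lovász [6]. We include the short proof.

**Lemma 2.** *Let $\Gamma(h)$, $h\in S$, be finite sets, and write $\Gamma(K)=\bigcup_{h\in K}\Gamma(h)$. Suppose $|\Gamma(K)|\ge2|K|+1$ for every nonempty $K\subset S$. Then there are three-element sets $T_h\subset\Gamma(h)$ satisfying the same inequalities. Moreover, $S$ can be ordered so that each $T_h$ has at most one element in common with the union of the earlier sets.*

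**Proof.** Shrink the sets $\Gamma(h)$ for as long as the inequalities remain true. Call $K$ tight if equality holds for it. By submodularity of $|\Gamma(\cdot)|$, the intersection of two intersecting tight sets is tight.

Suppose $|\Gamma(h)|\ge4$. By minimality, each $g\in\Gamma(h)$ has a tight set $K_g\ni h$ with $g\notin\Gamma(K_g\setminus\{h\})$. Their intersection $K$ is tight, and $|\Gamma(K\setminus\{h\})|\le2|K|-3$. This is impossible whether or not $K=\{h\}$. So all the sets have three elements.

The incidence graph of these triples is a forest, because a cycle through $k$ triples would make their union have size at most $2k$. A breadth-first order of the forest has the required property. ∎

*Choice of the subgraph.* We select a central hub set $S_0$ and a family of *items* adjacent to it, so that every nonempty $K\subset S_0$ is adjacent to at least $2|K|+1$ items.

In case (A), let $S_0$ be an inclusion-minimal set with at least $2|S_0|+1$ lobes, and let the items be these lobes. The required inequality is clear for $K=S_0$. If it failed for a proper subset $K$, then $S_0\setminus K$ would contradict minimality.

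In case (B), replace each of the three clusters by an inclusion-minimal cluster inside it. By the same argument, each nonempty proper subset $K$ of the hubs of a cluster is adjacent to at least $2|K|+1$ of its lobes. In particular, every hub is adjacent to a lobe of its cluster; for a single hub this follows from connectivity.

Contract each cluster to a node, and take a minimal tree containing the three resulting nodes. There are two possibilities.

- The tree is a path with one cluster in its interior. Let $S_0$ be the hub set of that cluster.
- The tree consists of three paths meeting at an ordinary node $z$. Let $S_0=\{z\}$.

Call the paths from $S_0$ to the other, *outer*, clusters *legs*. Edges leave a cluster only from its hubs. So a leg has the form $u_0,u_1,\dots,u_k$, with $k\ge1$, $u_0\in S_0$, and $u_k$ in the hub set $S'$ of an outer cluster. Choose a neighbor $u_{k+1}$ of $u_k$ in a lobe of that cluster.

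The items are the legs and the lobes of the central cluster, if there is one. A leg counts as adjacent to $u_0$. There are $2|S_0|+1$ items, so the required inequality again holds for all $K$.

*The family of configurations.* All hubs in one hub set share a state $e$. Each selected lobe $C$ at that hub set has states

$$x_i=\cos\theta_i\,e+\sin\theta_i\,w_C,\qquad i\in C,$$

where $w_C\perp e$ is a unit vector. The parameters are the shared states, the directions $w_C$, the angles $\theta_i$, and the states of all other nodes.

Put $U_i=\operatorname{span}\{e,w_C\}$ for $i\in C$, and $U_i=\mathbb R^3$ for all other nodes. Then $L_i\subset U_i$ throughout the family, and the equations (2) in a lobe reduce to (5).

*The reference solution.* Use the weights and angles of Lemma 1 in every selected lobe. Let $e$ be the state of $S_0$. A leg with unit direction $w\perp e$ has states

$$x_{u_i}=\cos(i\pi/4)\,e+\sin(i\pi/4)\,w,\qquad 1\le i\le k,$$

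and all of $S'$ has the state $e'=x_{u_k}$.

Apply Lemma 2 to $S_0$ and its items. Each hub $h$ listens to one neighbor $j$ in each item of $T_h$, with weight $1/\|P_ex_j\|_2$. For a leg this neighbor is $u_1$. In every case $P_ex_j$ is a nonzero multiple of the direction of the item.

Treat the hubs in the order given by the lemma. When $h$ is reached, at least two of its items have no direction yet. Choose their directions so that the three vectors $P_ex_j$ meet at angles $2\pi/3$. Then $\Phi_h=0$. Directions left unassigned are arbitrary.

In each outer cluster, do the same for the hubs $S'\setminus\{u_k\}$ and the lobes of that cluster. Then turn all these lobes together about $e'$ until $P_{e'}x_{u_{k+1}}$ is a negative multiple of $P_{e'}x_{u_{k-1}}$. For $1\le i\le k$, let $u_i$ listen to $u_{i-1}$ and $u_{i+1}$. The two tangent projections point in opposite directions, so positive weights can be chosen to give $\Phi_{u_i}=0$.

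All remaining nodes follow their parents in a spanning forest rooted at the nodes already placed. The result solves (2). It has rank three because of any one triple at $S_0$.

*Surjectivity.* We list the equations in blocks. For each block we give variations that keep all earlier blocks at zero and, to first order, produce every value in the current block. This proves that the derivative is onto.

1. For each lobe, vary its angles and use Lemma 1.
2. For the hubs of $S'\setminus\{u_k\}$, taken in order, turn about $e'$ each of two lobes of $T_h$ that occur in no earlier triple. This gives two independent tangent vectors at $e'$.
3. For $u_k,u_{k-1},\dots,u_1$, taken in this order, rotate $u_i,\dots,u_k$ and the outer cluster rigidly. The earlier equations in this part listen only to nodes inside it, so they remain zero. At $u_i$, the first-order effect equals that of applying the inverse rotation to $x_{u_{i-1}}$ alone. The projection $P_{x_{u_i}}$ maps $x_{u_{i-1}}^\perp$ onto $x_{u_i}^\perp$, since $x_{u_{i-1}}^Tx_{u_i}\ne0$.
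4. For the hubs of $S_0$, proceed as in 2, turning items about $e$. A leg is turned together with its outer cluster. Its equations remain zero because $x_{u_0}=e$.
5. For the remaining nodes, taken with parents before children, vary the node's own state.

Proposition 2 now gives an open set of weights with a solution of rank three. ∎

### A.2 Proof of Theorem 3 i)

Let $t=t(\mathcal G)\ge d^2/2$, and let $R$ be a stratum of rank $m$ with $3\le m\le d$. By Proposition 1 it suffices to show that $\operatorname{ex}(R)<\binom m2$.

We build a list of subspaces. Call a node $i$ *pinned* by the current list if $x_i$ lies in a listed subspace of dimension less than $r_i$, or in two distinct listed subspaces of dimension $r_i$. A pinned node stays pinned as the list grows.

Process the nodes in a fixed order in which $r_i$ is nondecreasing. If $i$ is not pinned and $L_i$ is not listed, add $L_i$ to the list and call $i$ a *founder*. This procedure runs identically for all $x\in R$. Let $p$ be the number of founders, and let $S$ be the set of nodes pinned at the end.

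For every $i\notin S$, the subspace $L_i$ is listed. A listed subspace of dimension $r$ takes $r(m-r)\le m^2/4$ parameters. Given the list, $x_i$ takes at most $r_i-1$ parameters, and at most $r_i-2$ if $i\in S$. Therefore

$$\operatorname{ex}(R)\le pm^2/4-|S|.\tag{6}$$

Let $W$ consist of the founders and the nodes outside $S$. We need two facts.

*(a) If $i,j\in W$ are adjacent and $L_i\ne L_j$, then both lie in $S$, and hence both are founders.*

Suppose $j\notin S$. Both subspaces are listed and contain $x_j$, so $r_i>r_j$. Then $L_j$ was listed before $i$ was processed. It contains $x_i$, so $i$ was pinned when processed. This contradicts $i\in W$.

*(b) The founders induce a forest.*

If a founder $i$ were adjacent to two earlier founders, then $x_i$ would lie in two distinct listed subspaces of dimension at most $r_i$. So $i$ would have been pinned when processed. Each founder thus has at most one earlier neighboring founder.

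If $p=1$, then (6) gives $\operatorname{ex}(R)\le m^2/4<\binom m2$. For $p\ge2$ we show that $|S|\ge tp/2$. Then (6) gives $\operatorname{ex}(R)\le0$.

Suppose $p\ge3$. By (b), there is an independent set $I$ of founders with $|I|\ge p/2$, so $|I|\ge2$. By (a), $L_i$ is constant on each component of $\mathcal G-(S\setminus I)$. Distinct founders have distinct subspaces, so there are at least $|I|$ components. Hence $|S|\ge t|I|\ge tp/2$.

Suppose $p=2$. Then $\mathcal G$ is not complete, since in a complete graph all $L_i$ coincide. By Menger's theorem, the two founders are joined by at least $2t$ internally disjoint paths. By (a), each path has an inner node in $S$, unless it is a single edge, in which case both founders lie in $S$. Hence $|S|\ge2t$. ∎

### A.3 Proof of Theorem 3 ii)

*An auxiliary graph.* Let $p=\binom d2$. Let $H$ be the graph on $\{1,\dots,p\}$ in which $l$ is joined to $1,\dots,\min\{l,d\}-1$. This is the usual node-addition construction of rigidity theory. It has $(d-1)p-\binom d2=(d-2)p$ edges.

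A set of $q\ge d$ nodes spans at most $(d-1)q-\binom d2\le(d-2)q$ edges. A set of $q<d$ nodes spans at most $\binom q2\le(d-2)q$ edges. Hakimi's theorem [8] states that a graph has an orientation with all out-degrees at most $k$ if every set of $q$ nodes spans at most $kq$ edges. So $H$ has an orientation in which every node $l$ has a set $O(l)$ of exactly $d-2$ out-neighbors. Fix one element $\sigma(l)\in O(l)$ for each $l$.

Choose $z_1,\dots,z_p\in\mathbb S^{d-1}$ such that any $d$ are linearly independent and no two are orthogonal. At this configuration, the functions $z_l^Tz_k$, one for each edge of $H$, have independent differentials. Indeed, moving $z_l$ alone changes its at most $d-1$ inner products with earlier neighbors arbitrarily, and it does not affect the inner products among earlier nodes.

*The graph.* For each $l$ take the node sets

$$C_l=\{u_l\}\cup\{v_{lk}:k\in O(l)\},\qquad S_l=\{h_{lk}:k\in O(l)\}.$$

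Make each $C_l\cup S_l$ a clique, and make $\bigcup_lS_l$ a clique. There are no other edges.

A set whose deletion leaves $c\ge2$ components contains at least $c-1$ of the sets $S_l$. Deleting $S_1$ leaves two components. The toughness is therefore $(d-2)/2$. If $d\ge4$, each $C_l\cup S_l$ has a spanning path with both ends in $S_l$, and these paths join into a Hamiltonian cycle.

*The reference solution.* Write $g_l=h_{l\sigma(l)}$, and let $\varepsilon>0$ be small. The weights are as follows.

- The node $g_l$ listens to $u_l$ with weight $1$ and to $g_{\sigma(l)}$ with weight $\varepsilon$.
- For $k\ne\sigma(l)$, the node $h_{lk}$ follows $g_k$.
- The node $v_{lk}$ listens to $u_l$ and $h_{lk}$, each with weight $1$.
- The node $u_l$ listens to each $v_{lk}$ with weight $1$ and to each $h_{lk}$ with a weight $\beta_{lk}>0$ chosen below.

At $\varepsilon=0$, the equations of the nodes $h_{lk}$ have the solution $x_{g_l}=x_{u_l}$, $x_{h_{lk}}=x_{u_k}$ for $k\ne\sigma(l)$. Their Jacobian with respect to the states of these nodes is triangular and invertible. For small $\varepsilon$ they thus determine these states as smooth functions of $\varepsilon$ and of the $x_{u_l}$ near $z_l$. In particular,

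$$x_{g_l}=\frac{x_{u_l}+\varepsilon x_{g_{\sigma(l)}}}{\|x_{u_l}+\varepsilon x_{g_{\sigma(l)}}\|_2}.\tag{7}$$

For small $\varepsilon>0$, the state $x_{u_l}$ and the states of $S_l$ are linearly independent. This is because, by (7), they span the same space as $x_{u_l}$ and the $x_{g_k}$, $k\in O(l)$. Denote this $(d-1)$-dimensional span by $Z_l$.

The equation at $v_{lk}$ has the solution

$$x_{v_{lk}}=-\frac{x_{u_l}+x_{h_{lk}}}{\|x_{u_l}+x_{h_{lk}}\|_2}\in Z_l .$$

Its derivative with respect to $x_{v_{lk}}$ is a positive multiple of the identity. After substitution, the equation at $u_l$ becomes

$$\sum_{k\in O(l)}\Big(\beta_{lk}-\|x_{u_l}+x_{h_{lk}}\|_2^{-1}\Big)P_{x_{u_l}}x_{h_{lk}}=0.\tag{8}$$

Put $x_{u_l}=z_l$, and choose each $\beta_{lk}$ so that its coefficient in (8) vanishes. This gives a solution of (2) of rank $d$.

*Surjectivity.* Consider the nearby configurations in which the states of the $u_l$ and $h_{lk}$ are free and each $x_{v_{lk}}$ lies in the corresponding span $Z_l$. Take $U_i=Z_l$ for $i\in C_l$, and $U_i=\mathbb R^d$ otherwise. Then $L_i\subset U_i$ for all $i$.

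We have already eliminated the equations of the $h_{lk}$ and $v_{lk}$ with invertible Jacobians. The vectors $P_{x_{u_l}}x_{h_{lk}}$ in (8) form a basis of $Z_l\cap x_{u_l}^\perp$. It therefore remains to show that the functions $x_{u_l}^Tx_{h_{lk}}$, $k\in O(l)$, have independent differentials as functions of $(x_{u_1},\dots,x_{u_p})$.

For $k\ne\sigma(l)$, the function is $x_{u_l}^Tx_{g_k}$. For $k=\sigma(l)$, equation (7) shows that it equals $\psi(s)$, where $s=x_{u_l}^Tx_{g_k}$ and

$$\psi(s)=\frac{1+\varepsilon s}{(1+2\varepsilon s+\varepsilon^2)^{1/2}},\qquad\psi'(s)=\frac{\varepsilon^2(s+\varepsilon)}{(1+2\varepsilon s+\varepsilon^2)^{3/2}}.$$

Since $z_l^Tz_k\ne0$, we have $\psi'(s)\ne0$ for small $\varepsilon>0$. We may thus use the functions $x_{u_l}^Tx_{g_k}$ for all $k\in O(l)$. As $\varepsilon\to0$, they converge in $C^1$ to the functions $x_{u_l}^Tx_{u_k}$ on the edges of $H$, whose differentials are independent at $(z_1,\dots,z_p)$.

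For a fixed, sufficiently small $\varepsilon>0$, the derivative is therefore onto. Proposition 2 gives a nonempty open set of weights with a fixed point of rank $d$. ∎
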